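\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\tsr}[1]{\bm{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of Superlinear Convergence of\\ Alternating Mahalanobis Distance Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating Mahalanobis distance minimization (AMDM) computes a CP decomposition by contracting a tensor with the pseudoinverses of all factors but one. The main theorem of Singh and Solomonik states that, for an order $N$ tensor with full column rank factors, AMDM converges locally with order $\alpha^N$ per sweep, where $\alpha$ is the positive root of $x^{N-1}-\sum_{i=0}^{N-2}x^i$. We derive this theorem from one observation: an update is exact as soon as any one of its inputs is exact. Smoothness then forces the new error to be at most a constant times the product of the input errors, as in the secant method, and no matrix perturbation estimates are needed. We also show that the order is attained for every such tensor of rank at least two.
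\end{abstract}

\section{Introduction}
A CP decomposition writes a tensor as a sum of $R$ rank one terms~\cite{KB}. For order $3$, it takes the form
\[
\tsr X=[\![\mat A,\mat B,\mat C]\!],\qquad x_{ijk}=\sum_{r=1}^R a_{ir}b_{jr}c_{kr}.
\]
The usual way to compute it is alternating least squares (ALS), whose local convergence is linear under a nondegeneracy condition~\cite{Usch}. For orthogonally decomposable tensors of order $N$, Hu, Iwen, Needell and Wang~\cite{HINW} prove by explicit estimates that ALS has order at least $N-1$.

Singh and Solomonik~\cite{SS} study AMDM, which has the same leading cost as ALS and converges superlinearly without any orthogonality assumption. Essentially the same update appears in the alternating trilinear decomposition of Wu, Shibukawa and Oguma~\cite{WSO} for $N=3$. It also appears in the concurrent orthogonalization of Han and Zhang~\cite{HZ}, who obtain higher order convergence from perturbation bounds. In this note, we give a simpler proof of the convergence theorem \cite[Theorem~4.3]{SS}. Neither the algorithm nor its rate is new here.

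\subsection{Motivation: The Secant Method}
A secant step returns the root $x_*$ whenever either of its inputs $x,y$ equals $x_*$. A smooth function that vanishes on both coordinate axes is bounded by a multiple of the product of the coordinates. The new error is therefore $O(|x-x_*|\,|y-x_*|)$, and this classical bound leads to the golden ratio~\cite{Traub,OR}.

AMDM behaves in the same way. Given guesses $\hat{\mat B}$ and $\hat{\mat C}$, it computes
\[
\hat{\mat A}=\mat X_{(1)}\big(\hat{\mat C}^{\dagger T}\odot\hat{\mat B}^{\dagger T}\big)
=\mat A\big(\hat{\mat B}^\dagger\mat B\ast\hat{\mat C}^\dagger\mat C\big)^T .
\]
If either guess is exact, the entrywise product is diagonal, so $\hat{\mat A}$ equals $\mat A$ up to column scaling.

\subsection{Convergence Results}
The proof in~\cite{SS} expands the entrywise product in the perturbations, separates the diagonal cross terms, estimates the new column norms twice, and carries these estimates through the normalization. It then solves the worst case error recurrence by assuming that the solution obeys a power law, and converts the result from subsweeps to sweeps.

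We retain two ingredients from~\cite{SS}: the entrywise form of the update, and the fact that an entrywise product with the identity is diagonal. We apply the second only when an input is exact. The normalized output is then exact too, so there is nothing to expand or estimate (Lemma~\ref{lem:product}). A one-step inequality for a weighted maximum of the errors replaces both the power law assumption and the conversion (Lemma~\ref{lem:step}). That inequality is a form of the standard comparison argument for multistep methods \cite[Section~9.2]{OR}.

These two lemmas give the rate for all nearby initial guesses. Theorem~\ref{thm:main} adds a matching lower bound, which is not proved in~\cite{SS}. Section~\ref{sec:successive}, on which the theorem does not depend, examines the relations between successive errors used in the original proof.

\section{Background}
\subsection{Notation and Definitions}
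We write $\mat X_{(n)}$ for the mode-$n$ matricization of $\tsr X$, $\odot$ for the Khatri--Rao product, $\ast$ for the entrywise (Hadamard) product, and $\|\cdot\|$ for the Frobenius norm. Ordinary matrix products are evaluated before $\ast$. For $\mat B$ of full column rank, $\mat B^\dagger=(\mat B^T\mat B)^{-1}\mat B^T$. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

Throughout, the input is a tensor of order $N\ge3$,
\begin{equation}\label{eq:X}
\tsr X=[\![\mat D;\mat A^{(1)},\dots,\mat A^{(N)}]\!]=\sum_{r=1}^R d_r\,\bm a_r^{(1)}\circ\dots\circ\bm a_r^{(N)},
\end{equation}
where each $\mat A^{(n)}\in\R^{s_n\times R}$ has rank $R$ and unit columns, and $\mat D=\operatorname{diag}(d_r)$. The weights are nonzero, and we take them positive by absorbing signs into a factor.\footnote{For $N=2$ the exponent is $\alpha=1$ and the factors are not unique. From a nearby guess, the first update $\mat B$ has the column space of $\mat X$, and the second yields the exact factorization $\mat B(\mat B^\dagger\mat X)=\mat X$.}

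\subsection{Order of Convergence}
An iteration \emph{converges locally with order at least $\beta>1$} if, from every sufficiently close initial guess, its error after $t$ steps is $O(q^{\beta^t})$ for some $q\in[0,1)$. The order \emph{equals} $\beta$ if no larger number has this property. This worst case notion is the usual R-order~\cite{OR}.

Put $p=N-1$. The function $x^{-1}+\dots+x^{-p}$ is strictly decreasing for $x>0$, is above $1$ at $x=1$, and is below $1$ at $x=2$. Hence $x^p-\sum_{i=0}^{p-1}x^i$ has a unique positive root $\alpha$, which is the root intended in~\cite{SS}. It lies in $(1,2)$ and satisfies
\begin{equation}\label{eq:alpha}
1+\alpha^{-1}+\dots+\alpha^{1-p}=\alpha .
\end{equation}

\section{Basic Description of the Algorithm}
A subsweep of AMDM updates the current factor $\mat B^{(n)}$ by computing
\[
\mat Y=\mat X_{(n)}\Big(\bigodot_{m\ne n}\mat B^{(m)\dagger T}\Big).
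\]
The normalized columns of $\mat Y$ form the new factor, and their norms form the new weights. A sweep does this for $n=1,\dots,N$. Scaling the columns of a full rank input scales those of $\mat Y$ by the reciprocals, so the version without normalization produces the same rank one terms.

We number the subsweeps consecutively by $k=1,2,\dots$ and write $\mat A_k=\mat A^{(n)}$ for $k\equiv n\pmod N$. Subsweep $k$ produces a factor $\mat B_k$ and a diagonal weight matrix $\mat D_k$. The initial guesses for modes $2,\dots,N$ are $\mat B_{1-p},\dots,\mat B_0$; the guess for mode $1$ is never read. From $\mat X_{(n)}=\mat A^{(n)}\mat D(\bigodot_{m\ne n}\mat A^{(m)})^T$ and $(\mat U\odot\mat V)^T(\mat U'\odot\mat V')=\mat U^T\mat U'\ast\mat V^T\mat V'$, we get
\begin{equation}\label{eq:update}
\mat B_k\mat D_k=\mat A_k\mat D\mat G^T,\qquad
\mat G=\mat B_{k-1}^\dagger\mat A_{k-1}\ast\dots\ast\mat B_{k-p}^\dagger\mat A_{k-p}.
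\end{equation}
As in~\cite{SS}, the errors of subsweep $k$ and of sweep $t\ge1$ are
\[
\epsilon_k=\|\mat B_k-\mat A_k\|,\qquad
E_t=\max\big\{\|\mat D_{tN}-\mat D\|,\ \epsilon_{tN-p},\dots,\epsilon_{tN}\big\}.
\]

\section{Convergence Rate for Exact Decomposition}
We first bound the error of a single subsweep.

\begin{lemma}\label{lem:product}
There are $\delta,L>0$, depending only on the decomposition~\eqref{eq:X}, such that if $\epsilon_{k-1},\dots,\epsilon_{k-p}\le\delta$, then subsweep $k$ is well defined and
\[
\epsilon_k\le L\,\epsilon_{k-1}\cdots\epsilon_{k-p},\qquad
\|\mat D_k-\mat D\|\le L\max_{1\le j\le p}\epsilon_{k-j}.
\]
\end{lemma}

\begin{proof}
Treat $\mat\Delta_j=\mat B_{k-j}-\mat A_{k-j}$, $1\le j\le p$, as unconstrained variables in~\eqref{eq:update}. At $\mat\Delta=\mat 0$, the inputs have full column rank, $\mat G=\mat I$ and $\mat D_k=\mat D$. So for some $\delta>0$, on a neighborhood of the compact set $K=\{\max_j\|\mat\Delta_j\|\le\delta\}$, the diagonal of $\mat G$ is positive and both $\mat D_k$ and $F(\mat\Delta)=\mat B_k-\mat A_k$ are smooth. The second bound follows from the mean value inequality.

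If some $\mat\Delta_j=\mat 0$, then one Hadamard factor of $\mat G$ is $\mat I$. Thus $\mat G$ is a positive diagonal matrix, and $F(\mat\Delta)=\mat 0$. Applying the fundamental theorem of calculus once in each variable gives
\[
F(\mat\Delta)=\int_{[0,1]^p}(\partial_1\cdots\partial_pF)(\tau_1\mat\Delta_1,\dots,\tau_p\mat\Delta_p)\,[\mat\Delta_1,\dots,\mat\Delta_p]\,d\tau,
\]
since every boundary term with some $\tau_j=0$ vanishes. The mixed derivative is a $p$-linear map whose norm is bounded on $K$, which proves the first bound. There are only $N$ modes, so one choice of $\delta$ and $L$ serves for all $k$.
\end{proof}

The state of the iteration consists of its last $p$ factors. We fix $c=\max\{1/\delta,\,L^{1/(p-1)}\}$ and measure the error of the state by
\[
\eta_k=\max_{0\le j<p}\,(c\,\epsilon_{k-j})^{\alpha^j}.
\]
The exponents allow for older factors being less accurate.

\begin{lemma}\label{lem:step}
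If $\eta_k\le1$, then subsweep $k+1$ is well defined and $\eta_{k+1}\le\eta_k^\alpha$.
\end{lemma}

\begin{proof}
For $0\le j<p$ we have $c\,\epsilon_{k-j}\le\eta_k^{\alpha^{-j}}\le1$, so Lemma~\ref{lem:product} applies. With $cL\le c^p$ and~\eqref{eq:alpha}, it gives
\[
c\,\epsilon_{k+1}\le\prod_{j=0}^{p-1}c\,\epsilon_{k-j}\le\eta_k^{1+\alpha^{-1}+\dots+\alpha^{1-p}}=\eta_k^\alpha .
\]
Every other term in the maximum defining $\eta_{k+1}$ is the $\alpha$th power of a term defining $\eta_k$.
\end{proof}

The convergence theorem now follows by iterating this inequality.

\begin{theorem}\label{thm:main}
Let $\tsr X$ be as in~\eqref{eq:X}.
\begin{enumerate}
\item[(i)] From every initial guess close enough that $q:=\eta_0<1$, AMDM is well defined and
\[
\eta_{k+N}\le\eta_k^{\alpha^N},\qquad \epsilon_k\le Cq^{\alpha^k},\qquad E_t\le Cq^{\alpha^{tN-p}}\qquad(k\ge0,\ t\ge1),
\]
where $C=\max\{1,L\}/c$. Thus the factors and weights converge locally with order at least $\alpha$ per subsweep and $\alpha^N$ per sweep.
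\item[(ii)] If $R\ge2$, there are initial guesses arbitrarily close to the solution for which $\epsilon_k\asymp x^{\alpha^k}$ and $E_t\asymp x^{\alpha^{tN-p}}$ with $0<x<1$. Thus the order per sweep equals $\alpha^N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Induction with Lemma~\ref{lem:step} gives the first bound and $c\,\epsilon_k\le\eta_k\le q^{\alpha^k}$. The bound on $E_t$ follows from this and the weight estimate in Lemma~\ref{lem:product}.
\end{proof}

This completes the proof of convergence. For $R=1$, one sweep is already exact by~\eqref{eq:update}. For $R\ge2$, we exhibit runs that can be written in closed form.

\begin{proof}[Proof of (ii)]
Write $\sim$ for equality up to positive column scaling. Suppose that the inputs of subsweep $k$ satisfy $\mat B_l\sim\mat A_l\mat D^{1/N}\mat H_l$ with $\mat H_l$ invertible. Then $(\mat B_l^\dagger\mat A_l)^T\sim\mat D^{-1/N}\mat H_l^{-T}$, so by~\eqref{eq:update} the output has the same form, with
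\begin{equation}\label{eq:H}
\mat H_k\sim\mat H_{k-1}^{-T}\ast\dots\ast\mat H_{k-p}^{-T}.
\end{equation}
If $\mat H_k$ is near $\mat I$ and has unit diagonal, then $\epsilon_k\asymp\|\mat H_k-\mat I\|$, because no column of $\mat A_k$ lies in the span of the others.

Take $\mat H_l=\mat I+x_l(\bm e_1\bm e_2^T-\bm e_2\bm e_1^T)$. Its columns are orthogonal, so $\mat H_l^{-T}\sim\mat H_l$, and~\eqref{eq:H} becomes
\begin{equation}\label{eq:scalar}
x_k=x_{k-1}\cdots x_{k-p}.
\end{equation}
By~\eqref{eq:alpha}, $x_k=x^{\alpha^k}$ ($k\ge1-p$) is a solution for arbitrarily small $x>0$. It has $\epsilon_k\asymp x_k$, and Lemma~\ref{lem:product} then gives $E_t\asymp x_{tN-p}$.
\end{proof}

\subsection{Relations Between Successive Errors}\label{sec:successive}
The argument in~\cite{SS} treats the worst case, in which the product bound is an equality. It assumes a relation $\epsilon_{k+1}=\mathrm{const}\cdot\epsilon_k^\alpha$ and deduces $E_{t+1}=O(E_t^{\alpha^N})$. That conclusion can be recovered without the assumed relation.

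\begin{proposition}\label{prop:worst}
If a run as in Theorem~\ref{thm:main}(i) has $\epsilon_k\asymp\epsilon_{k-1}\cdots\epsilon_{k-p}>0$, then $\epsilon_{k+1}\asymp\epsilon_k^\alpha$ and $E_{t+1}\asymp E_t^{\alpha^N}$.
\end{proposition}

\begin{proof}
Write $x^p-\sum_{i<p}x^i=(x-\alpha)Q(x)$. By a theorem of Miles~\cite{Miles}, all roots of $Q$ have modulus less than $1$. Let $\sigma$ be the forward shift on sequences, and let $u_k=\log\epsilon_{k+1}-\alpha\log\epsilon_k$. The hypothesis says that $Q(\sigma)u$ is bounded. If $|\lambda|<1$ and $(\sigma-\lambda)v$ is bounded, then $v$ is bounded, by summing a geometric series. Removing the linear factors of $Q$ one at a time shows that $u$ is bounded, that is, $\epsilon_{k+1}\asymp\epsilon_k^\alpha$. With Lemma~\ref{lem:product}, this gives $E_t\asymp\epsilon_{tN-p}$ and hence the second claim.
\end{proof}

For arbitrary runs, the inequalities proved above for $\eta_k$ do not carry over to the unweighted errors, even with an extra constant. We give two examples with $N=3$.

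First, start~\eqref{eq:scalar} from $x_{-1}=x_0=x$. Then $E_1\asymp x^2$ and $E_2\asymp x^8$ as $x\to0$. Since $4<\alpha^3=2+\sqrt5$, no constant $M$ makes $E_{t+1}\le ME_t^{\alpha^3}$ hold throughout a neighborhood of the solution.

Second, $\epsilon_{k+1}=O(\epsilon_k^\alpha)$ can fail along a single run. Let $R=3$, let $\mat P$ be the permutation matrix of a $3$-cycle, and put $\mat U(x)=\mat I+x\mat P$ and $\mat V(x)=\mat I+x^2\mat P+x\mat P^2$. For $|x|,|y|<1$, multiplication shows that
\begin{align*}
\mat U(x)^{-T}&\sim\mat V(-x), & \mat U(x)\ast\mat V(y)&=\mat U(xy^2),\\
\mat V(x)^{-T}&\sim\mat U(-x), & \mat V(x)\ast\mat V(y)&=\mat V(xy).
\end{align*}
Starting from $\mat H_{-1}=\mat U(x)$ and $\mat H_0=\mat U(y)$, recurrence~\eqref{eq:H} gives
\[
\mat H_1=\mat V(xy),\qquad \mat H_2=\mat U(-xy^3),\qquad \mat H_3=\mat U(-x^3y^7).
\]
A sweep therefore maps $(x,y)$ to $(-xy^3,-x^3y^7)$. This map preserves the relation $|y|=|x|^{1+\sqrt2}$, under which $|xy|=|y|^{\sqrt2}$. For small nonzero $x,y$ satisfying the relation, we get $\epsilon_{3t+1}\asymp\epsilon_{3t}^{\sqrt2}$ for all $t$, although $\sqrt2<\alpha$.

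The second run converges faster overall than Theorem~\ref{thm:main} guarantees, but it does so unevenly. The rate in~\cite{SS} should thus be understood as a worst case order, which is what Theorem~\ref{thm:main} establishes. We do not claim that every run satisfies $E_{t+1}=O(E_t^{\alpha^N})$ with a constant depending on the run. The argument in~\cite{SS} does not show this either, as it passes through the subsweep relation just refuted.

\section{Conclusion}
Near an exact decomposition with full column rank factors, an AMDM update is smooth and is exact whenever one of its $N-1$ inputs is exact. These two properties alone give order $\alpha$ per subsweep and $\alpha^N$ per sweep, so the proof applies to any alternating scheme that has them. For AMDM, mixing two components of the decomposition shows that this order cannot be improved.

\end{document}
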